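# Norm Screening Attains the Optimal Number of Uploads in Asynchronous Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ahmed, Ghosh, Wang and Shroff proposed an asynchronous method in which workers report gradient norms and upload vectors only on request. Under bounded variance, they state a staleness-free rate $O(1/\sqrt T)$ in the number $T$ of uploads. We prove this rate, for a new selection rule, when the noise has only a finite moment of order $p\in(1,2]$, while keeping the optimal wall-clock time. We then determine how many uploads the optimal time requires. If workers may upload weighted sums, a parallel speedup of $S$ costs $O(S^{2-2/p}/\Lambda^{2/p-1})$ uploads per step, where $\Lambda$ is an explicit factor of at most logarithmic size. This holds for arbitrary delays. We prove a matching lower bound, including the logarithm, for randomized protocols. Protocols that fix their uploads in advance need $\Omega(S)$ per step, so inspecting norms saves a polynomial factor for every $p<2$.**

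## I. Introduction

In distributed stochastic gradient descent (SGD), a norm is far cheaper to transmit than a gradient. The algorithms QASY and s-QASY of Ahmed et al. [1] exploit this difference. They request a delayed gradient only if its norm is large relative to the distance the model has moved. The main theorem of [1] states that the average squared gradient norm is $O(1/\sqrt T)$ after $T$ uploads, regardless of staleness.

That statement does not show a benefit from the norms, because accepting only fresh gradients gives the same rate. It also requires finite variance, which limits the role of rare large gradients, the very ones that norms identify. This leads to our question: *How many uploads can norm reports save without slowing down training?*

Let $I$ be the number of workers, $L$ the smoothness constant, $\Delta$ the initial gap and $\varepsilon$ the target gradient norm. Let $\sigma^p$ bound the $p$-th moment of the noise. Write

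$$\kappa=\frac{L\Delta}{\varepsilon^2},\quad b=\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}},\quad S=\min\{I,b\},\quad \alpha=2-\frac2p,\quad \Lambda=\min\Big\{\frac bS,\log_2(2S)\Big\}.$$

Up to constants, a time-optimal method makes $\kappa$ steps with $b$ gradients each, and equal workers achieve speedup $S$. Our contributions are as follows.

1) We introduce Rank-Screened Asynchronous SGD (RASY), which selects uploads using the ranks of the reported norms. Its simplified form, s-RASY, uploads individual gradients as in [1].
2) We prove the $O(1/\sqrt T)$ rate for s-RASY for every $p>1$. The known time-optimal method for this noise [8] uses $O(\varepsilon^{-(3p-2)/(p-1)})$ uploads, whereas s-RASY uses $O(\varepsilon^{-4})$. Under the assumptions of [1], our bound replaces the standard deviation by any lower moment norm of order above one.
3) Our main result is that the optimal time requires $\Theta(\kappa S^\alpha/\Lambda^{1-\alpha})$ uploads, which RASY attains. Any protocol with a data-independent upload pattern needs $\Omega(\kappa S)$.
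4) We show that the rule of [1] has to be changed, since its stated guarantee fails when there are many workers.

### A. Literature review

- **Asynchronous methods:** Guarantees free of the maximum delay appear in [2]–[4]. Rennala SGD [5] and Ringmaster ASGD [6] have optimal time complexity under bounded variance, and local accumulation reduces their communication [7]. Wu and Luo [8] obtain the optimal time for $p\in(1,2]$. We collect gradients exactly as in [5].
- **Selection by norm:** The closest earlier idea is to sample gradients or clients in proportion to their norms [9], [10]; see also censoring [11]. Such sampling replaces a second moment by a squared first moment, and Corollary 1 is a heavy-tailed form of that principle. To our knowledge, the worst-case upload bound of Corollary 2 and its optimality are new for $p<2$. Our estimator also uses stratified sampling [12], clipping estimates [13] and trimming [14].
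- **Lower bounds:** We build on the chain functions and random rotations of [15], and on the rarely informative oracle of [16]. Tyurin [17] uses a chain that advances only when several coordinates are known, with a penalty on negative coordinates. We borrow both ideas. Fixed communication patterns are studied in [18].

| Method | Noise moment | Uploads at optimal time |
|---|---|---|
| Ringmaster ASGD [6] | $p=2$ | $O(\kappa b)$ |
| Rennala SGD with local sums [5], [7] | $p=2$ | $O(\kappa S)$ |
| Wu and Luo [8] | $1<p\le2$ | $O(\kappa b)$ |
| Any fixed pattern (Theorem 2) | $1<p\le2$ | $\Omega(\kappa S)$ |
| s-RASY (proposed) | $1<p\le2$ | $O(\kappa b^\alpha)$ |
| RASY (proposed) | $1<p\le2$ | $O(\kappa S^\alpha/\Lambda^{1-\alpha})$ |
| Any protocol (Theorem 2) | $1<p\le2$ | $\Omega(\kappa S^\alpha/\Lambda^{1-\alpha})$ |

TABLE I: Uploads needed to reach gradient norm $\varepsilon$. The lower bounds are for equal speeds, with $\kappa$ and $S$ above a constant.

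## II. Problem Setup

A server and $I$ workers minimize $F:\mathbb R^d\to\mathbb R$, starting from $x^0$. Each worker repeatedly computes a stochastic gradient $g(x)$ at the latest model it has received, using a fresh independent sample. All workers sample from the same distribution.

The computation times form the *schedule*. They may differ between workers and vary arbitrarily, provided that gradients keep arriving. The schedule does not depend on the samples, and we condition on it.

We measure two resources.

- **Uploads:** An upload is one vector sent by a worker. As in [1], scalar messages are not counted.
- **Time:** As in [5], [6], [8], wall-clock time accounts for gradient computation only.

Our algorithms also broadcast the model once per step.

## III. Rank-Based Screening Approach

**Intuition:** With heavy tails, much of the mean can come from a few large gradients. Many samples are needed to learn how often these occur, but the norms already carry that information. Vectors are needed only to learn the average of the gradients of each size.

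**Key component:** We group gradients by the rank of their norm. Gradients in the same group are exchangeable. The server can therefore query the workers that happen to hold the most members of a group, and still obtain an unbiased estimate of that group's average. Grouping produces the polynomial saving, and choosing these workers produces the logarithmic one.

**Algorithm:** The inputs are a batch size $N$, an upload parameter $U$ and a number of steps $K$, all positive integers. Define

$$n=\min\{I,N\},\qquad m=\Big\lceil\frac N{2n}\Big\rceil,\qquad \lambda=\max\Big\{1,\Big\lfloor\min\Big\{m,\ U,\ \tfrac12\log_2\frac n{2U}\Big\}\Big\rfloor\Big\}.$$

Let $s$ be the largest power of two not exceeding $\lambda N/m$. Put $J=\min\{U,\log_2s\}$ and $s_j=2^{-j}s$.

Rank the $N$ gradients by decreasing norm, breaking ties uniformly at random. *Class $0$* consists of the ranks in $(s,N]$. For $1\le j\le J$, *class $j$* consists of the $s_j$ ranks in $(s_j,2s_j]$. The $s_J\ge1$ largest gradients are discarded.

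**Algorithm 1: RASY.** For $k=0,\dots,K-1$:

1. Broadcast $x^k$. Workers store the gradients they compute at $x^k$ and report their norms. Gradients at older models are ignored.
2. After $N$ reports, from whichever workers finish first, form the classes.
3. Let $\mathcal U_0$ be the $U$ workers holding the most gradients. Let $R_0$ be the total number of gradients they hold.
4. For $1\le j\le J$, let $\mathcal U_j$ be the $U_j=\lceil U/j^2\rceil$ workers holding the most class-$j$ gradients. Let $R_j$ be the number of class-$j$ gradients they hold.
5. Let $Y_j$ be the sum of the class-$j$ gradients held by $\mathcal U_j$. Set
$$\hat g=\frac{Y_0}{R_0}+\sum_{j=1}^J\frac{s_j}N\frac{Y_j}{R_j},\qquad x^{k+1}=x^k-\frac1L\hat g.\tag{1}$$

Ties between workers are broken by index. If too few workers exist, all are selected. The server announces the weights in (1), and each selected worker uploads its contribution as one vector. A step therefore costs at most $U+\sum_{j\le J}(U/j^2+1)\le4U$ uploads.

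The variant s-RASY treats every gradient as if it had its own worker. Then $n=N$ and $m=\lambda=1$, and each upload is a single unmodified gradient.

## IV. Convergence Analysis

We first bound the error of (1), then derive convergence, and finally prove optimality.

- **Assumption 1 (Smoothness):** $\nabla F$ is $L$-Lipschitz, and $F(x^0)-\inf F\le\Delta$.
- **Assumption 2 (Unbiasedness and a finite moment):** $\mathbb E g(x)=\nabla F(x)$, and for some $p\in(1,2]$,
$$\sigma_p:=\sup_x\big(\mathbb E\|g(x)-\nabla F(x)\|^p\big)^{1/p}<\infty.$$

The setting of [1] is $p=2$. For any exponent $r\in(1,2]$, define $\sigma_r$ in the same way and write $\alpha_r=2-2/r$.

**Lemma 1.** *For each $r\in(1,2]$ there is a constant $C_r\ge1$ with the following property. Let the $N$ gradients be independent copies of a vector $g$, assigned to the workers in any fixed way. Put $\nu_r=(\mathbb E\|g\|^r)^{1/r}$. Then, for all $p,r\in(1,2]$ with $\nu_p,\nu_r<\infty$,*

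$$\mathbb E\|\hat g-\mathbb Eg\|^2\le\gamma_1\nu_p^2+\gamma_2\nu_r^2,\qquad \gamma_1=\frac{C_p}{N^{\alpha_p}},\quad \gamma_2=\frac{C_r}{U\,m^{\alpha_r}\lambda^{1-\alpha_r}}.$$

The proof is in Appendix VI-A.

**Theorem 1.** *Let Assumptions 1 and 2 hold, let $1<r\le p$, and suppose $\gamma_1+\gamma_2\le1/4$. For every schedule, RASY and s-RASY make at most $4UK$ uploads and satisfy*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x^k)\|^2\le\frac{4L\Delta}K+\frac{4C_p\sigma_p^2}{N^{\alpha_p}}+\frac{4C_r\sigma_r^2}{U\,m^{\alpha_r}\lambda^{1-\alpha_r}}.\tag{2}$$

**Corollary 1.** *Given an upload budget $T$, let $U=\lceil8C_r+\sigma_r\sqrt{T/(L\Delta)}\rceil$ and $K=\lfloor T/(4U)\rfloor$, and assume $K\ge1$. Choose $N$ so that $\gamma_1\le1/8$ and $\gamma_1\sigma_p^2\le L\Delta/K$. Then s-RASY uploads at most $T$ gradients and*

$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla F(x^k)\|^2=O_r\Big(\frac{L\Delta}T+\sigma_r\sqrt{\frac{L\Delta}T}\Big).$$

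**Corollary 2.** *Let $\sigma_p\le\sigma$, $\varepsilon\le\sigma$ and $\kappa\ge1$. There are parameters $K=O(\kappa)$, $N=O_p(b)$ and $U$ such that, for every schedule, RASY makes the left side of (2) at most $\varepsilon^2$ using*

$$O_p\big(\kappa S^\alpha/\Lambda^{1-\alpha}\big)\tag{3}$$

*uploads. For s-RASY the count is $O_p(\kappa\sigma^2/\varepsilon^2)$. If worker $i$ needs at most $t_i$ seconds per gradient, where $t_1\le\dots\le t_I$, both methods take time*

$$O_p\Big(\kappa\min_{j\le I}\frac{b+j}{\sum_{i\le j}1/t_i}\Big).\tag{4}$$

These three statements are proved in Appendix VI-B. By [8, Theorem 2], zero-respecting algorithms need time of order (4) to ensure $\mathbb E\|\nabla F\|\le\varepsilon$, once $\kappa$ exceeds a constant.

We next show that (3) cannot be improved. Consider equal speeds, so that each worker evaluates one stochastic gradient per *round*. We allow the following class of *protocols*, defined for every dimension $d$.

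- Between rounds, workers may adaptively post control bits and uploads to a public board. An upload may contain everything its sender has seen.
- A query is any measurable function of the board, the worker's own gradients and shared randomness. The output $\hat x$ is a measurable function of the board and shared randomness.
- The expected number of control bits is at most some number $B_0$. It may be arbitrarily large, but it may not depend on $d$. Otherwise the bits could encode whole vectors.

A protocol is *blind* if it posts no control bits and its upload pattern depends only on the shared randomness.

**Theorem 2.** *For each $p\in(1,2]$ there are constants $c,C>0$ with the following property. Let $\kappa\ge C$, let $h\ge1$ be an integer, and put*

$$\ell=\min\{h,\log_2(2I)\},\qquad\Phi=\frac{(b/h)^\alpha}{\ell^{1-\alpha}}.$$

*Suppose a protocol uses at most $c\kappa h$ rounds and $T$ uploads. Suppose it ensures $\mathbb E\|\nabla F(\hat x)\|\le\varepsilon$ on every problem satisfying Assumptions 1 and 2 with $\sigma_p\le\sigma$.*

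*(a) If $\Phi\ge C$, then $T\ge c\kappa\Phi$.*

*(b) If the protocol is blind and $b/h\ge C$, then $T\ge c\kappa b/h$.*

The proof is in Appendix VI-C.

**Remark 1 (The bounds match).** For equal speeds, (4) is $O(\kappa b/S)$ rounds. For a protocol within a constant factor of this time, apply Theorem 2 with $h=\Theta(b/S)$, so that $\ell=\Theta(\Lambda)$. Once $S$ exceeds a constant, part (a) matches (3), and part (b) gives $\Omega(\kappa S)$. For example, if $p=3/2$ and $b\ge I\log I$, the optimal number of uploads is $\Theta(\kappa I^{2/3}/\log^{1/3}I)$, while blind protocols need $\Omega(\kappa I)$.

RASY can be run within this protocol class. Let each worker rescale its gradient by rounding the norm, randomly and without bias, to a neighboring multiple of $\varepsilon$. This preserves unbiasedness and raises $\sigma_p$ by at most $\varepsilon\le\sigma$. The reports become integers, and (2) bounds their expected size independently of $d$.

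**Remark 2 (Finite variance).** At $p=2$, Theorem 2 rules out a worst-case saving. A saving on individual problems remains, since Corollary 1 involves $\sigma_r$. If the noise has a fixed norm with probability $\delta$ and vanishes otherwise, then $\sigma_r/\sigma_2=\delta^{1/r-1/2}$, which can be arbitrarily small.

Finally, we explain why we do not keep the acceptance rule of [1].

**Proposition 1.** *There is a bounded smooth problem with bounded noise on which s-QASY, with $I=T$ workers and the parameters of [1, Theorem 1], satisfies $\liminf_{T\to\infty}\frac1T\sum_{k<T}\mathbb E\|\nabla F(x^k)\|^2>0$.*

The proof is in Appendix VI-D.

## V. Conclusion and Future Work

Norm reports preserve the $O(1/\sqrt T)$ upload rate under infinite variance. Combined with local sums, they attain the smallest order of uploads compatible with the optimal time.

Our results are theoretical, and the saving concerns the uplink only. RASY stores gradients until the end of each step, and its parameters depend on the problem constants. Reducing this storage and allowing different data distributions across workers are natural next steps.

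## VI. Appendix

### A. Proof of Lemma 1

Steps 1–4 hold for every exponent with a finite moment. In them we call the exponent $p$ and write $\nu=\nu_p>0$ and $\alpha=\alpha_p$. The symbol $\lesssim$ hides constants that depend only on the exponent. The definitions give

$$m\le N/n,\qquad\lambda\le\min\{m,U\},\qquad\frac\lambda{2m}<\frac sN\le\frac\lambda m.$$

Let $g_{(1)},\dots,g_{(N)}$ be the ranked gradients. By exchangeability, the assignment of ranks to the $N$ positions is uniform and independent of this ranked list.

We use one standard fact about sampling without replacement. If a finite population of vectors has mean squared norm $v$, the mean of a uniform subset of size $R$ has mean squared error at most $v/R$.

Decompose $\hat g=\bar g+e_0+\sum_{j=1}^Je_j$, where

$$\bar g=\frac1N\sum_{l>s_J}g_{(l)},\qquad e_0=\frac{Y_0}{R_0}-\frac1N\sum_{l>s}g_{(l)},\qquad e_j=\frac{s_j}N\Big(\frac{Y_j}{R_j}-\frac1{s_j}\sum_{s_j<l\le2s_j}g_{(l)}\Big).$$

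**Step 1: Order statistics.** A union bound and Markov's inequality give

$$\mathbb P(\|g_{(l)}\|>u)\le\binom Nl\Big(\frac\nu u\Big)^{pl}\le\Big(\frac{eN\nu^p}{l\,u^p}\Big)^l.\tag{5}$$

For $l\ge2$ and $u\ge u_l:=\nu(eN/l)^{1/p}$, this is at most $(u_l/u)^{2p}$. Since $2p>2$, integration yields

$$\mathbb E\|g_{(l)}\|^2\lesssim\nu^2(N/l)^{2/p}\qquad(l\ge2).\tag{6}$$

**Step 2: Trimming.** Put $a=s_J$ and $t=\nu(2eN/a)^{1/p}$. Let $\tilde g$ be the mean of all $N$ gradients after clipping each to norm $t$. Its bias is at most $\nu^pt^{1-p}$, and its variance is at most $\nu^pt^{2-p}/N$. Hence $\mathbb E\|\tilde g-\mathbb Eg\|^2\lesssim\nu^2(a/N)^\alpha$. Moreover,

$$N\|\bar g-\tilde g\|\le at+\sum_{l>a}(\|g_{(l)}\|-t)_+.$$

For $l>a$ and $u\ge t$, (5) is at most $2^{-l}(t/u)^{2p}$. Thus the $l$-th summand has second moment at most $2^{-l}t^2/(p-1)$. Minkowski's inequality gives $\mathbb E\|\bar g-\tilde g\|^2\lesssim(at/N)^2$. Therefore

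$$\mathbb E\|\bar g-\mathbb Eg\|^2\lesssim\nu^2(s_J/N)^\alpha.\tag{7}$$

**Step 3: Class 0.** If $\mathcal U_0$ holds all gradients, then $e_0=0$. Otherwise $R_0\ge UN/n\ge Um$, because at most $n$ workers hold gradients. The ranks held by $\mathcal U_0$ form a uniform subset. Applying the sampling fact to the vectors $g_{(l)}\mathbf 1\{l>s\}$ gives

$$\mathbb E\|e_0\|^2\le\frac1{UmN}\sum_{l>s}\mathbb E\|g_{(l)}\|^2\lesssim\frac{\nu^2(s/N)^{\alpha-1}}{Um}\lesssim\frac{\nu^2}{Um^\alpha\lambda^{1-\alpha}}.\tag{8}$$

The middle inequality follows from (6) when $p<2$. When $p=2$, it follows from $\sum_l\mathbb E\|g_{(l)}\|^2=N\nu^2$.

**Step 4: The other classes.** Fix $j\ge1$. Condition on the ranked list and on the set of positions occupied by class $j$. This set determines $\mathcal U_j$ and $R_j$, while the arrangement of the class within the set remains uniform. The sampling fact bounds the conditional second moment of $e_j$ by

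$$(s_j/N)^2\,\|g_{(s_j+1)}\|^2\,\mathbf 1\{R_j<s_j\}/R_j.$$

The set of positions is independent of the ranked list. By (6),

$$\mathbb E\|e_j\|^2\lesssim\nu^2(s_j/N)^\alpha\,\mathbb E\frac{\mathbf 1\{R_j<s_j\}}{R_j}.\tag{9}$$

We claim that

$$\mathbb E\frac{\mathbf 1\{R_j<s_j\}}{R_j}\le\frac{2j+14}{\lambda U_j}.\tag{10}$$

If $R_j<s_j$, every selected worker holds a member of the class, so $R_j\ge U_j$. This proves (10) when $k:=\lfloor\lambda/(j+4)\rfloor$ is zero. Suppose now that $k\ge1$. Then $j\le\lambda$ and $\lambda\ge5$, so the definition of $\lambda$ gives $n/2\ge4^\lambda U$.

Split each worker's positions into *cells* of size $m$, ignoring remainders. At most $n(m-1)<N/2$ positions are ignored, so there are at least $N/(2m)\ge n/2$ cells.

Generate the positions of class $j$ by giving all positions independent uniform labels in $[0,1]$ and taking the $s_j$ smallest. *Mark* a position if its label is at most $s_j/(2N)$. This threshold is at least $2^{-j}\lambda/(4m)$. We use two estimates.

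- Each cell contains $k$ disjoint groups of size $\lfloor m/k\rfloor\ge m/(2\lambda)$. A group contains a mark with probability at least $1-\exp(-2^{-j-3})\ge2^{-j-4}$. So a cell has at least $k$ marks with probability at least $2^{-(j+4)k}\ge2^{-\lambda}$. The number of such cells is binomial with mean at least $2^\lambda U$. By Chebyshev's inequality, it is below $U$ with probability at most $4\cdot2^{-\lambda}$.
- The total number of marks has mean $s_j/2$, so it exceeds $s_j$ with probability at most $2/s_j$. Here $s_j\ge2^{-j}N/(2m)\ge2^{-\lambda}n/2\ge2^\lambda$.

Outside these two events, all marks belong to class $j$, and some $U_j\le U$ cells contain at least $k$ marks each. These cells belong to at most $U_j$ workers. The choice of $\mathcal U_j$ then gives $R_j\ge kU_j$. Hence the left side of (10) is at most $1/(kU_j)+6\cdot2^{-\lambda}/U_j$. Since $k\ge\lambda/(2j+8)$, (10) follows.

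Combining (9), (10) and $U_j\ge U/j^2$, we obtain

$$\mathbb E\|e_j\|^2\lesssim j^32^{-j\alpha}\frac{\nu^2}{Um^\alpha\lambda^{1-\alpha}}.\tag{11}$$

**Step 5: Combining the errors.** Use (8) and (11) with exponent $r$. The series $\sum_jj^{3/2}2^{-j\alpha_r/2}$ converges, so Minkowski's inequality gives

$$\mathbb E\|\hat g-\bar g\|^2\lesssim\frac{\nu_r^2}{Um^{\alpha_r}\lambda^{1-\alpha_r}}.$$

If $s_J=1$, use (7) with exponent $p$ to obtain the term $\gamma_1\nu_p^2$. Otherwise $J=U$, and we use (7) with exponent $r$. Since $\lambda\le U$,

$$(s_J/N)^{\alpha_r}\le2^{-U\alpha_r}(\lambda/m)^{\alpha_r}\lesssim U^{-2}(\lambda/m)^{\alpha_r}\le\frac1{Um^{\alpha_r}\lambda^{1-\alpha_r}}.$$

This proves the lemma in both cases. ∎

### B. Proofs of Theorem 1 and its corollaries

*Theorem 1.* By smoothness,

$$F(x^{k+1})\le F(x^k)-\frac1{2L}\|\nabla F(x^k)\|^2+\frac1{2L}\|\hat g-\nabla F(x^k)\|^2.$$

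The schedule determines who holds the $N$ gradients of step $k$. Lemma 1 therefore applies conditionally on the past, with $\nu_p\le\sigma_p+\|\nabla F(x^k)\|$ and likewise for $r$. The conditional mean squared error is at most

$$2\gamma_1\sigma_p^2+2\gamma_2\sigma_r^2+\tfrac12\|\nabla F(x^k)\|^2.$$

Taking expectations, summing over $k$ and rearranging gives (2). ∎

*Corollary 1.* Here $m=\lambda=1$, $\gamma_2\le1/8$ and $K\ge T/(8U)$. The right side of (2) is at most $64L\Delta U/T+4C_r\sigma_r^2/U$. Substituting $U$ proves the claim. ∎

*Corollary 2.* Take $r=p$, $K=\lceil8\kappa\rceil$ and $N=\lceil(16C_p)^{1/\alpha}b\rceil$. Then $\gamma_1\le b^{-\alpha}/16$. Since $b^\alpha=\sigma^2/\varepsilon^2$, it suffices to ensure $\gamma_2\le b^{-\alpha}/16$. For s-RASY, take $U=\lceil16C_pb^\alpha\rceil$.

For RASY we have $n=\Theta_p(S)$ and $m=\Theta_p(b/S)$. It therefore suffices that

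$$U\lambda^{1-\alpha}\ge C'S^\alpha\tag{12}$$

for a constant $C'=C'(p)$. The choice $U=\lceil C'S^\alpha\rceil$ always satisfies (12). It proves (3) when $p=2$ or when $S$ is bounded by a constant depending on $p$.

For $p<2$, take $U=\lceil C''S^\alpha/\Lambda^{1-\alpha}\rceil$. Once $S$ exceeds a constant depending on $p$ and $C''$, we have $U\ge\log_2(2S)$ and $n/(2U)\ge S^{(1-\alpha)/2}$. Then $\lambda\ge c_p\Lambda$, where $c_p>0$ does not depend on $C''$. A large enough $C''$ gives (12), and hence (3).

Within $t$ seconds of a broadcast, worker $i$ completes at least $t/t_i-2$ gradients at the new model. Thus a step takes at most $(N+2j)/\sum_{i\le j}t_i^{-1}$ seconds, for every $j$. This gives (4). ∎

### C. Proof of Theorem 2

We construct a chain of $K$ blocks with $D$ coordinates each. A block becomes accessible only after more than a quarter of the previous block is known. Each sample reveals one coordinate of the accessible block with probability $q$. We take $x^0=0$, and all constants in Steps 1 and 2 are universal.

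**Step 1: The function.** Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Let $\phi(z)=\pi/2+\arctan z$ and $\chi(z)=\int_0^{-z}\psi(u)\,du$. For $y\in\mathbb R^{K\times D}$, put $z=\sqrt D\,y$ and

$$a_k=\frac1D\sum_j\psi(z_{kj}),\qquad w_k=\frac1D\sum_j\phi(z_{kj}),\qquad a_0=1,\quad w_{K+1}=0.$$

Define

$$f(y)=\sum_{k=1}^K\Big(-\psi(4a_{k-1})w_k+\frac1D\sum_j\chi(z_{kj})\Big).$$

Its partial derivatives are

$$\frac{\partial f}{\partial y_{kj}}=-\frac{\psi(4a_{k-1})\phi'(z_{kj})+4\psi'(4a_k)\psi'(z_{kj})w_{k+1}+\psi(-z_{kj})}{\sqrt D}.\tag{13}$$

The three terms in the numerator are nonnegative and bounded, so $\|\nabla f\|=O(\sqrt K)$. Also $f(0)-\inf f\le\pi K$. Each block average has a gradient of norm $O(1)$ and a diagonal Hessian of norm $O(1)$. Since $a_k$ and $w_k$ are bounded and each summand involves only two consecutive blocks, $f$ is $O(1)$-smooth.

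Let $V\in\mathbb R^{d\times KD}$ be a uniformly random matrix with orthonormal columns. Define

$$\rho(x)=\big(1-\psi(\|x\|/R)\big)x,\qquad F_0(x)=f(V^\top\rho(x))+\frac{\|x\|^2}{100},$$

where $R$ is a large constant times $\sqrt K$. The map $\rho$ is the identity for $\|x\|\le R$, and $\|\rho\|\le2R$ everywhere. Its Jacobian has norm $O(1)$ and is $O(1/R)$-Lipschitz. Hence $F_0$ is $L_0$-smooth with $L_0=O(1)$, and its gap is at most $\pi K$.

We claim that

$$a_K<\tfrac12\text{ at }y=V^\top\rho(x)\quad\Longrightarrow\quad\|\nabla F_0(x)\|\ge\tfrac1{10}.\tag{14}$$

If $\|x\|>R$, then $\|\nabla F_0(x)\|\ge R/50-O(\sqrt K)\ge1$ by the choice of $R$.

Otherwise, take the first $k$ with $a_k<1/2$, so that $\psi(4a_{k-1})=1$. More than $D/2$ indices $j$ have $z_{kj}<2$. For each of them, the numerator in (13) is at least $1/5$: use the first term if $z_{kj}\ge-2$, and the third term otherwise. Let $v$ be the normalized indicator vector of these coordinates. Then $\langle v,\nabla f(y)\rangle\le-1/(5\sqrt2)$ and $\langle v,y\rangle\le2$. Therefore

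$$\langle Vv,\nabla F_0(x)\rangle\le-\frac1{5\sqrt2}+\frac2{50}<-\frac1{10},$$

which proves (14).

**Step 2: The oracle.** Each evaluation draws an independent *seed* $\xi$. It equals $0$ with probability $1-q$, and each $j\in\{1,\dots,D\}$ with probability $q/D$.

Let $k(y)$ be the largest $k\le K$ with $a_{k-1}>1/4$. Define $G(y,\xi)$ by (13), with one change. For $k=k(y)$, multiply every occurrence of $\phi(z_{kj})$ and $\phi'(z_{kj})$, including those inside $w_k$, by $(D/q)\mathbf 1\{\xi=j\}$. The oracle returns

$$\nabla\rho(x)^\top V\,G(V^\top\rho(x),\xi)+x/50.$$

It is unbiased, because (13) is affine in the modified quantities. Its error has norm $O(1+\mathbf 1\{\xi\ne0\}\sqrt D/q)$, so its $L^p$ norm is $O(\sqrt D\,q^{-\alpha/2})$.

Set $F(x)=20\varepsilon\beta F_0(x/\beta)$ with $\beta=20\varepsilon L_0/L$, and scale the oracle accordingly. For a small universal $c_0>0$, both assumptions hold with $\sigma_p\le\sigma$ whenever

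$$K=\lfloor c_0\kappa\rfloor,\qquad D\le c_0(bq)^\alpha.\tag{15}$$

The bound in (14) becomes $\|\nabla F\|\ge2\varepsilon$. We continue in the unscaled coordinates.

**Step 3: Reduction to sets of known coordinates.** For a set $A$ of coordinates, let $\operatorname{lev}(A)$ be the largest $k\le K$ such that $k=1$ or $A$ has more than $D/4$ elements in block $k-1$. Let $A^\xi$ be the union of $A$, all blocks below $\operatorname{lev}(A)$, and, if $\xi\neq0$, the coordinate $(\operatorname{lev}(A),\xi)$.

Call $y$ *quiet outside $A$* if $|z_{kj}|\le1$ for all $(k,j)\notin A$. For such $y$ we have the following property.

> (Q) The vector $G(y,\xi)$ is supported on $A^\xi$, and it is unchanged if the coordinates of $y$ outside $A^\xi$ are set to zero.

To see this, note that $\psi(z)$, $\psi'(z)$ and $\psi(-z)$ vanish for $|z|\le1$. Hence all $a_k$ and $k(y)$ are unchanged, and $k(y)\le\operatorname{lev}(A)$. Terms involving $\phi$ or $\phi'$ from a block $k>k(y)$ carry the factor $\psi'(4a_{k-1})=0$ or $\psi(4a_{k-1})=0$. From block $k(y)$, only the terms of coordinate $\xi$ survive. This proves (Q).

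A *transcript* lists the control bits and the upload events in order, with their senders and rounds, but without the uploaded contents. Given a transcript and the seeds, define sets $A_i$ for the workers and $P$ for the board, all initially empty:

- An evaluation by worker $i$ with seed $\xi$ replaces $A_i$ by $(A_i\cup P)^\xi$.
- An upload by worker $i$ replaces $P$ by $P\cup A_i$.

Fix the shared randomness, the seeds, and a transcript with at most $8B_0$ bits and $T$ uploads. Consider an *ideal run* that is forced to follow this transcript. In it, each oracle answer is computed with the columns of $V$ outside the updated set $A_i$ replaced by zero.

By induction, each ideal query $x$ depends on $V$ only through the columns in the current $A_i\cup P$. The ideal output depends only on the columns in $P$. Conditionally on those columns, any other column $v$ is uniform on the unit sphere of a subspace of dimension at least $d-KD$. Thus

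$$\mathbb P\big(\sqrt D\,|\langle v,\rho(x)\rangle|>1\big)\le\frac{4R^2D}{d-KD}.$$

The numbers of transcripts, queries and columns are finite and independent of $d$. Take $d$ large and apply a union bound. With probability at least $7/8$, every query and output of every such ideal run gives a point $V^\top\rho(x)$ that is quiet outside its set.

By Markov's inequality, the real run posts at most $8B_0$ bits with probability at least $7/8$. When both events hold, (Q) and induction show that the real run equals the ideal run of its own transcript.

Let $\mathcal E$ be the event that, for the real transcript, the final set $P$ has more than $D/4$ elements in block $K$. Suppose $\mathbb P(\mathcal E)\le1/8$. Then, with probability at least $5/8$, the output has $a_K\le1/4$. By (14), $\mathbb E\|\nabla F(\hat x)\|\ge\frac58\cdot2\varepsilon>\varepsilon$ on average over $V$, and hence for some fixed $V$. So a correct protocol must satisfy

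$$\mathbb P(\mathcal E)>1/8.\tag{16}$$

Finally, divide the rounds into $W$ *periods* of at most $h$ rounds each. For small $c$ and large $C$, we have $K\ge10$ and $W\le K/10$.

**Step 4: Part (a).** Take $q=\ell/h$ and $D=\lfloor c_0(bq)^\alpha\rfloor=\lfloor c_0\ell\Phi\rfloor$. Then (15) holds. For large $C$, we also have $D\ge\max\{64\ell,\ c_0\ell\Phi/2\}$.

Call a period *bad* if some worker draws more than $8\ell$ nonzero seeds in it. Let $Z$ be the total number of nonzero seeds in bad periods. If $\ell=h$, then $Z=0$. Otherwise $\ell=\log_2(2I)$. A worker's count $X$ in a period is binomial with mean at most $\ell$, so

$$\mathbb E[X\mathbf 1\{X>8\ell\}]\le2^{-8\ell}\,\mathbb E4^X\le2^{-8\ell}e^{3\ell}\le(2I)^{-3}.$$

A period with counts $X_1,\dots,X_I$ contributes at most $I\sum_iX_i\mathbf 1\{X_i>8\ell\}$ to $Z$. Hence $\mathbb EZ\le W/8$ and $\mathbb P(Z>W)\le1/8$. By (16), there is an outcome in $\mathcal E$ with $Z\le W$. Fix such an outcome.

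List its evaluations and uploads in order, taking the evaluations of a round by worker index. We compare it with the following more generous process, which runs in *stages*.

- At the start of stage $k$, everyone knows exactly the blocks below $k$.
- A nonzero seed $j$ gives its worker the coordinate $(k,j)$, and an upload makes the sender's coordinates public.
- The stage ends as soon as some worker knows more than $D/4$ coordinates of block $k$, counting public ones.

By induction, the sets of Step 3 are contained in these sets, and their level before any event of stage $k$ is at most $k$. Since $\mathcal E$ holds, all $K$ stages end.

At most $W$ stages cross a boundary between periods. At most $Z$ stages lie inside bad periods, because every stage contains a nonzero seed. So at least $K-2W\ge4K/5$ stages lie inside periods that are not bad.

Consider one of these stages, and suppose it has $u$ uploads. Every coordinate of its block that a worker knows comes from a seed drawn during the stage, either by that worker or by an uploader. Hence $8\ell(u+1)>D/4$, and so $u\ge D/(64\ell)$. Summing over these stages,

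$$T\ge\frac{KD}{80\ell}\ge\frac{c_0K\Phi}{160}\ge c\kappa\Phi.$$

**Step 5: Part (b).** Take $D=1$ and $q=c_0^{-1/\alpha}/b$, which is at most $1$ for large $C$. Condition on the shared randomness. The upload pattern is then fixed and independent of the seeds.

Call the largest block index in a set its *height*, with height zero for the empty set. An evaluation raises the height of $A_i\cup P$ by at most one, and only if its seed is nonzero. Moreover, the board reaches a new height only through an upload by a worker that reached this height by its own evaluation.

Tracing backwards, $\mathcal E$ therefore implies a chain of $K$ evaluations with nonzero seeds, in increasing rounds. The worker of each evaluation either performs the next one or uploads before it. The worker of the last evaluation uploads afterwards.

A possible chain is determined by the following data:

- the periods of its evaluations, with at most $2^{K+W}\le4^K$ choices;
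- their rounds within these periods, with at most $h^K$ choices;
- which links use an upload, with at most $2^K$ choices;
- the set of these uploads, with at most $\sum_{i\le K}\binom Ti\le(e(1+T/K))^K$ choices.

Indeed, these data identify the workers from last to first. All seeds of a given chain are nonzero with probability $q^K$. Thus

$$\mathbb P(\mathcal E)\le\big(8e\,hq\,(1+T/K)\big)^K.$$

By (16), the base exceeds $1/2$, so $1+T/K\ge c_0^{1/\alpha}b/(16eh)$. For $b/h\ge C$, this gives $T\ge c\kappa b/h$. ∎

### D. Proof of Proposition 1

Let $F(x)=1-\cos x$, $x^0=0$ and $g(x)=\sin x+\zeta$, where $\zeta$ is a uniform random sign. The smoothness constant, variance and batch size all equal one. The parameters of [1, Theorem 1] are then $\eta=T^{-1/2}$ and $\theta=\sqrt{2/(1-\eta)}$, and $\theta\le2$ for $T\ge4$. A stale gradient $g$ computed at $y$ is accepted if $|g|\ge\theta|x^k-y|$.

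Let all $T$ workers finish their first gradient before any finishes a second. These gradients are independent signs $\zeta_1,\dots,\zeta_T$ computed at $0$. Each is accepted whenever the current model satisfies $|x^k|\le1/2$.

Put $Z_k=-\eta\sum_{i\le k}\zeta_i$, $M_k=\max_{j\le k}|Z_j|$ and $t=k/T$. On the event $M_k\le1/2$, we have $x^k=Z_k$ and $\sin^2Z_k\ge Z_k^2/2$. Doob's inequality gives $\mathbb EM_k^4\le(4/3)^4\cdot3t^2$. Consequently,

$$\mathbb E[Z_k^2\mathbf 1\{M_k\le1/2\}]\ge t-4\,\mathbb EM_k^4\ge t-38t^2.$$

Hence $\mathbb E|F'(x^k)|^2\ge k/(4T)$ for all $k\le T/76$. The average over $k<T$ therefore has limit inferior at least $1/(8\cdot76^2)$. ∎
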